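# A one-integral proof of the Johnson-Lindenstrauss Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $0<\epsilon<1$, any $n$ points in Euclidean space can be mapped linearly into $k\ge 8\epsilon^{-2}\ln n$ dimensions with all squared distances preserved to within a factor of $1\pm\epsilon$. This note proves that form of the Johnson-Lindenstrauss lemma, which contains the one of Dasgupta and Gupta, from the inequality $\min(p,q)\le\sqrt{pq}$ applied to two Gaussian densities. Both tails are bounded by a single integral, with no moment generating function to compute, no parameter to optimize and no Taylor expansion.

## 1 Introduction

The lemma of Johnson and Lindenstrauss [10] states that $O(\epsilon^{-2}\log n)$ dimensions are enough to represent the distances among $n$ Euclidean points with relative error $\epsilon\in(0,1)$. Frankl and Maehara [6] shortened the original argument. Elementary proofs were then given by Indyk and Motwani [8], using a Gaussian matrix, and by Dasgupta and Gupta [5], who used a random subspace and obtained the dimension $4(\epsilon^2/2-\epsilon^3/3)^{-1}\ln n$. Achlioptas [1] extended the method to matrices of random signs. The optimal dimension, up to a constant factor, is the subject of Larsen and Nelson [12] and Jain [9], and is not our concern here.

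The simplest earlier proof that we know runs the argument of [5] with a Gaussian matrix; Garivier and Pilliat [7] give a recent account of this method. One computes the moment generating function of a squared normal variable. Then, for each of the two tails, one applies Markov's inequality, chooses the best exponent, and estimates the result by a Taylor expansion of the logarithm. We keep the Gaussian matrix and the union bound, and replace everything in between by one observation. When the matrix is suitably scaled, the probability of distorting a given distance *equals* the overlap $\int\min(p,q)$ of two Gaussian densities, and their geometric mean is a constant times the standard Gaussian density. The shorter proof also removes the $\epsilon^3$ term from the bound of [5], and raises the guaranteed success probability of one trial from $1/n$ to $1/2$.

The ingredients are known. The estimate $\int\min(p,q)\le\int\sqrt{pq}$ is the Bhattacharyya bound of hypothesis testing [2, 11], whose value for Gaussians is standard. Its weighted form goes back to Chernoff [4]. Our scaling appears in Naor's survey [15], where it is shown to be the best one for a Gaussian matrix and the resulting probability is computed. That work and Skorski's [16] also treat optimally scaled orthogonal projections, which give sharper bounds in a less explicit form. What we add is the proof, by way of the overlap, which we have not seen used for this lemma.

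## 2 The Johnson-Lindenstrauss Lemma

**Theorem 2.1 (Johnson-Lindenstrauss lemma)** *Let $0<\epsilon<1$, and let $n$ and $k$ be positive integers with*

$$k\ \ge\ 8\epsilon^{-2}\ln n. \tag{1}$$

*Every set $V$ of $n$ points in $\mathbb R^d$ admits a linear map $f:\mathbb R^d\to\mathbb R^k$ satisfying*

$$(1-\epsilon)\|u-v\|^2\ \le\ \|f(u)-f(v)\|^2\ \le\ (1+\epsilon)\|u-v\|^2\qquad\text{for all }u,v\in V. \tag{2}$$

*Such a map can be found in randomized polynomial time.*

Since $4(\epsilon^2/2-\epsilon^3/3)^{-1}=8\epsilon^{-2}/(1-2\epsilon/3)>8\epsilon^{-2}$, this includes Theorem 2.1 of [5]. As is implicit there, running time counts operations on real numbers and draws of normal variables.

A Gaussian matrix sends each unit vector to a *standard Gaussian vector*, that is, a vector with independent $N(0,1)$ coordinates. So it suffices to control the length of one such vector.

**Lemma 2.2** *Let $X$ be a standard Gaussian vector in $\mathbb R^k$, let $0<\epsilon<1$, and put $s=\frac{k}{2\epsilon}\ln\frac{1+\epsilon}{1-\epsilon}$. Then*

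$$\Pr\big[\,\|X\|^2>(1+\epsilon)s\,\big]+\Pr\big[\,\|X\|^2<(1-\epsilon)s\,\big]\ \le\ (1-\epsilon^2)^{k/4}.$$

The proof takes a few lines and is in Section 4. The number $s$ is simply the squared radius at which the two densities in that proof cross.

**Proof:** (Theorem 2.1)
When $d\le k$, pad the points with zeros. Otherwise let $G$ be a $k\times d$ matrix of independent $N(0,1)$ entries, and set $f(x)=Gx/\sqrt s$.

Fix distinct $u,v\in V$ and let $X=G(u-v)/\|u-v\|$. The coordinates of $X$ come from different rows of $G$, so they are independent. Each is $N(0,1)$, being a combination of independent $N(0,1)$ variables with a unit vector of coefficients. As $\|f(u)-f(v)\|^2/\|u-v\|^2=\|X\|^2/s$, Lemma 2.2 and (1) show that this pair violates (2) with probability at most

$$(1-\epsilon^2)^{k/4}\ \le\ e^{-k\epsilon^2/4}\ \le\ n^{-2}.$$

There are fewer than $n^2/2$ pairs, so (2) holds with probability greater than $1/2$. To find $f$, draw $G$, test all pairs, and repeat on failure. A trial takes $O(ndk+n^2d)$ operations, and the expected number of trials is less than two. ∎

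## 3 An Application: Embedding into few dimensions

An injective map between finite metric spaces has *distortion* at most $D$ if the factors by which it multiplies distances all lie in some interval $[c,Dc]$ with $c>0$. Dasgupta and Gupta also used their tail bounds to recover Matoušek's estimate [14] of the distortion when $k$ is too small for Theorem 2.1. The overlap gives this as well, once the geometric mean is weighted. Nothing in this section is needed for Theorem 2.1.

**Lemma 3.1** *Let $X$ be a standard Gaussian vector in $\mathbb R^k$, let $\beta\ge e$, and put $t=k\ln\beta/(\beta-1)$. Then*

$$\Pr\big[\,\|X\|^2\notin[t,\beta t]\,\big]\ \le\ \Big(\frac{e\ln\beta}{\beta}\Big)^{k/2}.$$

Given $n\ge2$ Euclidean points and any $k\ge1$, put $M=en^{4/k}$ and $\beta=2M\ln M$. Since $2\ln M\le M$, we have $\ln\beta\le2\ln M$. Hence $e\ln\beta/\beta\le e/M=n^{-4/k}$, and the bound in Lemma 3.1 is at most $n^{-2}$. By the union bound of Section 2, with probability greater than $1/2$ the map $x\mapsto Gx$ embeds the points in $\mathbb R^k$ with distortion at most

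$$\sqrt\beta\ =\ n^{2/k}\sqrt{2e\Big(1+\frac{4\ln n}{k}\Big)}. \tag{3}$$

Every $n$-point metric space embeds in Euclidean space with distortion $O(\log n)$, and the embedding can be found in randomized polynomial time [3, 13]. Composing it with $G$ gives, for fixed $C$ and $1\le k\le C\ln n$, an embedding into $\mathbb R^k$ with distortion $O(n^{2/k}(\log n)^{3/2}/\sqrt k)$, as in [5, 14].

## 4 Proofs of the tail bounds

Write $\phi(x)=(2\pi)^{-k/2}e^{-\|x\|^2/2}$ for the density of $X$. For $a>0$, the density of $X/\sqrt a$ is $a^{k/2}\phi(\sqrt a\,x)$.

**Proof of Lemma 2.2:**

The densities of $X/\sqrt{1+\epsilon}$ and $X/\sqrt{1-\epsilon}$ are

$$p(x)=(1+\epsilon)^{k/2}e^{-\epsilon\|x\|^2/2}\phi(x)\qquad\text{and}\qquad q(x)=(1-\epsilon)^{k/2}e^{\epsilon\|x\|^2/2}\phi(x).$$

Their ratio is $q/p=e^{\epsilon(\|x\|^2-s)}$, and their geometric mean is $\sqrt{pq}=(1-\epsilon^2)^{k/4}\phi$. Thus $p$ is the smaller of the two where $\|x\|^2>s$, and $q$ is the smaller where $\|x\|^2<s$. The two probabilities in the lemma therefore add up to

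$$\int_{\|x\|^2>s}p\ +\int_{\|x\|^2<s}q\ =\ \int_{\mathbb R^k}\min(p,q)\ \le\ \int_{\mathbb R^k}\sqrt{pq}\ =\ (1-\epsilon^2)^{k/4}. \qquad ∎$$

Taken on one tail alone, the inequality above amounts to an exponential Markov bound. The saving comes from taking the tails together. They become complementary parts of one integral, and that integral is evaluated by $\int\phi=1$.

**Proof of Lemma 3.1:**

This time let $p(x)=\beta^{k/2}e^{-(\beta-1)\|x\|^2/2}\phi(x)$ and $q=\phi$ be the densities of $X/\sqrt\beta$ and $X$. Then $q/p=e^{(\beta-1)(\|x\|^2-t)/2}$, so the probability in the lemma is

$$\int_{\|x\|^2>t}p\ +\int_{\|x\|^2<t}q\ =\ \int_{\mathbb R^k}\min(p,q).$$

With $\theta=1/\ln\beta\in(0,1]$, this is at most

$$\int_{\mathbb R^k}p^{\theta}q^{1-\theta}\ =\ \beta^{\theta k/2}\int_{\mathbb R^k}\phi\big(\sqrt{1-\theta+\theta\beta}\;x\big)\,dx\ =\ \Big(\frac{\beta^\theta}{1-\theta+\theta\beta}\Big)^{k/2}\ \le\ \Big(\frac{e\ln\beta}{\beta}\Big)^{k/2},$$

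where the last step uses $\beta^\theta=e$ and $1-\theta\ge0$. ∎
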